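# Asymptotic loss of a 2-means with a minimal cluster size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forbidding small clusters is a common way to protect the 2-means from outlying observations. This paper asks how large the minimal size $m=o(n)$ must be for the expected error rate to follow the prediction of the second order influence function. The model is a balanced mixture of two spherical distributions with finite variance and with unique, symmetric and nondegenerate principal points. The answer depends on how the constraint is worded. Under power tails of index $\nu>2$, which include the Student mixtures, the necessary and sufficient condition is $m\gg n^{4/\nu-1}$ if the constraint bears on the partition, $m\gg n^{3-\nu}$ if it bears on the cells of the centers (with $m\ge2$), and $m>2/(\nu-2)$ if it serves to discard self-consistent solutions. When only a finite variance is assumed, the third procedure follows the prediction under every such model if and only if $m$ is at least of order $\log n$. No $m=o(n)$ achieves this for the other two.

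*Keywords:* Asymptotic loss, Constrained clustering, Error rate, Heavy tails, Influence function, $k$-means, Self-consistency.

## 1. Introduction

When data come from a mixture, the centers found by a clustering method define a classification rule, which can be judged by its error rate. Ruwet and Haesbroeck (2013) studied the 2-means from this point of view under balanced spherical mixtures. Following Efron (1975) and Croux et al. (2008), they measured the cost of estimating the rule from $n$ observations by

$$\text{A-Loss}=\lim_{n\to\infty}n\,\mathbb E[\mathrm{ER}_n-\mathrm{ER}^{\rm BR}],$$

where $\mathrm{ER}^{\rm BR}$ is the error rate of the Bayes rule. They computed this limit under normality from the second order influence function of the error rate, by the formula

$$\text{A-Loss}=\tfrac12\,\mathbb E[\mathrm{IF2}(X)].\tag{1}$$

Formula (1) only takes account of small movements of the centers. However, one remote observation can take a center for itself (García-Escudero and Gordaliza, 1999), and the error rate is then close to $1/2$. Even with a probability of order $1/n$, such an event changes the asymptotic loss. The obvious remedy is to ask for at least $m$ observations in each cluster.

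The closest results concern the distortion, i.e. the mean squared distance to the nearest center. Its expected excess is $O(1/n)$ for regular distributions with bounded support (Levrard, 2013), and rates close to $1/n$ are known when many moments exist (Dinh et al., 2016). With two moments, Klochkov et al. (2021) obtained the rate $n^{-1/2}$ from a median-of-means criterion, requiring a fixed fraction of the sample in the cell of each center. Blanchard et al. (2025) constrained the partition instead. Allowing an infinite variance, they proved consistency of the centers for a suitable $m$ proportional to $n$, and of the distortion for polylogarithmic $m$. Their Remark 2.11 points out that the constraint has no canonical formulation. In mixture fitting, a third practice is to discard the stationary solutions having a very small component (McLachlan and Peel, 2000).

The question studied here is which minimal size makes (1) true. It is answered for the three formulations, and the three answers differ. With a fixed $m\ge2$ and tails of index $\nu$, they respectively need $\nu>4$, $\nu>3$ and $\nu>2+2/m$ for the partition, the cells and the stationary solutions. To my knowledge, neither these thresholds nor any statistical separation between the formulations has been obtained before.

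The following notation is used. A vector of $\mathbb R^p$ is written $x=(x_1,x_2)$ with $x_1\in\mathbb R$, and $e_1$ is the first basis vector. The observations $X_1,\dots,X_n$ are independent copies of $X$, with mean $\bar X$, and $\mathbb E_n$ denotes sample averages. The relation $a_n\asymp b_n$ means that $a_n/b_n$ is eventually bounded away from $0$ and $\infty$. The constant $C$ may change from line to line.

Section 2 defines the procedures and the model. Section 3 splits the expected error rate into two terms, and Section 4 evaluates the second one. Section 5 derives the conditions for (1), Section 6 gives a numerical illustration and Section 7 concludes. The proofs are in the Appendix.

## 2. The constrained 2-means procedures

A pair of distinct centers is written $\{z-w,z+w\}$ and identified with $\theta=(z,w)$, up to the sign of $w$. Put

$$v=\|w\|,\qquad u=w/v,\qquad c=u\cdot z.$$

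The *cells* of the pair are the closed half-spaces bounded by $\{x:u\cdot x=c\}$. A *split* is a partition of the sample into two nonempty groups, one of which consists of the observations in some open half-space. It is *self-consistent* (see Tarpey et al., 1995) if every observation is at least as close to the mean of its group as to the other mean.

Throughout, $m=m_n$ is a deterministic integer with $1\le m_n=o(n)$. The three procedures are the following.

**(P)** Among the splits whose groups both have at least $m$ observations, minimize the within-group sum of squares. Return the group means.

**(C)** Among the pairs of centers whose cells both contain at least $m$ observations, minimize the sum of squared distances to the nearest center.

**(S)** Proceed as in (P), but only among self-consistent splits.

The output is denoted by $T_n$, with ties broken in any measurable way. If (S) finds no admissible split, it returns a single cluster, whose error rate is $1/2$. For $m=1$, all three procedures are the ordinary 2-means.

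The model is the balanced one of Ruwet and Haesbroeck (2013), with a moment and a smoothness condition.

**(O)** $X=Z\pm\mu e_1$, where $\mu>0$ and the sign is uniform and independent of $Z$. The vector $Z$ has a spherical density which is non-increasing in the radius, and covariance $\sigma^2I_p$ with $\sigma<\infty$. The density $f$ of $e_1\cdot Z$ is continuously differentiable.

Let $\phi(u,c)=\mathbb E|u\cdot X-c|$ and $\tau=\phi(e_1,0)$. The following regularity condition is also assumed.

**(R)** $\phi(e_1,c)^2<\tau^2+c^2$ for all $c\neq0$, and $2\tau f(\mu)<1$.

As shown in the Appendix, (R) makes $\theta_0=(0,\tau e_1)$ the unique optimum of the population 2-means criterion, with a nonsingular Hessian. The cells of $\theta_0$ give the Bayes rule.

**Proposition 1.** *Condition (R) holds for every $p$ and every $\mu>0$ if $Z$ is normal, or Student with $\nu>2$ degrees of freedom.*

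For normal mixtures, uniqueness of the principal points is due to Yamamoto and Shinozaki (2000a, b).

## 3. Error rate

A new observation is assigned to the nearest center. Let $\mathrm{ER}(\theta)$ be the probability of misclassifying it under the better of the two labelings, and let $\mathrm{ER}_n=\mathrm{ER}(T_n)$. With $\beta=\mathbb P(|e_1\cdot Z|\le\mu)>0$, one has $\mathrm{ER}^{\rm BR}=(1-\beta)/2$.

Once the influence functions of the centers are inserted, the second order influence function of Ruwet and Haesbroeck (2013, Proposition 3) reads

$$\mathrm{IF2}(x)=-f'(\mu)\left(\frac{|x_1|-\tau}{1-2\tau f(\mu)}\right)^2+\frac{f(\mu)}{\mu\beta^2}\|x_2\|^2 .$$

The right-hand side of (1) is therefore

$$A=\frac{-f'(\mu)\,(\sigma^2+\mu^2-\tau^2)}{2\,(1-2\tau f(\mu))^2}+\frac{(p-1)\,\sigma^2f(\mu)}{2\mu\beta^2}.\tag{2}$$

Fix any sufficiently small closed ball $U$ centered at $\theta_0$, and let

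$$q_n=\mathbb P(T_n\notin U),$$

where a single cluster counts as being outside $U$.

**Proposition 2.** *Under (O) and (R), each of the three procedures satisfies*

$$\mathbb E[\mathrm{ER}_n]-\mathrm{ER}^{\rm BR}=\frac{A+o(1)}{n}+\Big(\frac\beta2+o(1)\Big)q_n .$$

*In particular, (1) holds if and only if $nq_n\to0$.*

The factor $\beta/2$ equals $1/2-\mathrm{ER}^{\rm BR}$. Apart from a negligible event, an output outside $U$ has lost a cluster: it sends almost the whole population to the same center.

## 4. Probability of losing a cluster

This section assumes power tails.

**(H)** $\mathbb P(\|Z\|>x)\sim\kappa x^{-\nu}$ as $x\to\infty$, with $\kappa>0$ and $\nu>2$.

Then $\mathbb P(e_1\cdot Z>x)\sim\kappa_1x^{-\nu}$, where $\kappa_1=\kappa\,\mathbb E(\omega_1)_+^\nu$ and $\omega$ is uniform on the unit sphere. The Student distribution with identity covariance satisfies (H) with

$$\kappa=\frac{(\nu-2)^{\nu/2}\,\Gamma((p+\nu)/2)}{\Gamma(p/2)\,\Gamma(1+\nu/2)}.$$

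**Proposition 3.** *Assume (O), (R) and (H).*

*(a) For procedure (P),*
$$q_n\sim\kappa\,\tau^{-\nu}\,n^{1-\nu/2}\,m^{-\nu/2}.$$

*(b) For procedure (C), $q_n\asymp n^{2-\nu}\log n$ if $m=2$, and $q_n\asymp n^{2-\nu}/m$ if $m_n\ge3$. If moreover $m_n\to\infty$, then*
$$q_n\sim\kappa\kappa_1\,(4/\tau^2)^{\nu}\,n^{2-\nu}/m.$$

*(c) For procedure (S) with a constant $m$,*
$$q_n\asymp n^{m(1-\nu/2)}+n^{1-\nu}.$$
*The upper bound also holds for any sequence $m_n\ge m$.*

These rates can be understood informally as follows. The correct solution reduces the total sum of squares by about $n\tau^2$, and a competitor has to do better.

Under (P), an observation at distance $R$ can be grouped with $m-1$ others. The reduction is about $R^2/m$, so that $R\approx\tau\sqrt{nm}$ suffices.

Under (C), the boundary must leave $m$ observations on its far side. Its distance $c$ to the origin is thus at most about $(\kappa_1n/m)^{1/\nu}$. The far center lies at distance about $2c$, much closer than the outlier, and the reduction is only about $4cR$. Both tails enter the result, the one of the outlier and the one of its companions.

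Under (S), the far center is the mean of its group, and every member lies at least about halfway to it. One outlier is no longer enough: $m$ of them are needed, unless one is so remote that it displaces $\bar X$ itself.

## 5. Asymptotic loss

Combining Propositions 2 and 3, along subsequences if necessary, gives the required sizes.

**Corollary 1.** *Under (O), (R) and (H), and for $m_n=o(n)$, formula (1) holds*

- *for (P), if and only if $m_n/n^{4/\nu-1}\to\infty$;*
- *for (C) with $m_n\ge2$, if and only if $m_n/n^{3-\nu}\to\infty$;*
- *for (S), if and only if $m_n>2/(\nu-2)$ for all large $n$.*

For instance, the Student mixture with $\nu=5/2$ requires $m\gg n^{3/5}$ under (P) and $m\gg n^{1/2}$ under (C), whereas $m=5$ is enough under (S).

Up to constants, the upper bounds of Proposition 3 only use $\mathbb P(\|Z\|>x)=O(x^{-\nu})$. Hence (1) holds for all three procedures under normality, the case in which Ruwet and Haesbroeck (2013) applied it.

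In practice the tails are unknown. Since (2) only requires a finite variance, one may look for a size which works without any further assumption on them.

**Proposition 4.** *Fix $p$ and a sequence $1\le m_n=o(n)$.*

*(a) Procedure (S) satisfies (1) under every model fulfilling (O) and (R) if and only if $\liminf m_n/\log n>0$.*

*(b) For each of (P) and (C), there is a model fulfilling (O) and (R) under which $\limsup n\,\mathbb E[\mathrm{ER}_n-\mathrm{ER}^{\rm BR}]=\infty$.*

## 6. Numerical illustration

The simulations of Ruwet and Haesbroeck (2013) include the Student mixture with $\nu=4$, $\sigma=1$ and $\mu=\Delta/2$. This is exactly the critical index for (P) with a constant $m$. Since $\kappa=p(p+2)/2$, Propositions 1–3 give

$$\text{A-Loss}=A+\frac{\beta\,p(p+2)}{4\tau^4m^2}\quad\text{for (P)},\tag{3}$$

while (C) and (S) have A-Loss $=A$ as soon as $m\ge2$. Here $f(x)=3(2+x^2)^{-5/2}$, $\tau=(1+\mu^2)(2+\mu^2)^{-1/2}$ and $\beta=\mu(3+\mu^2)(2+\mu^2)^{-3/2}$.

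Table 1: Asymptotic losses for $\nu=4$ and $p=5$. The last column is $n$ times the excess error rate of the 2-means reported by Ruwet and Haesbroeck (2013, Table 1) for $n=100$, with its Monte Carlo standard error.

| $\Delta$ | $A$ | (3) with $m=1$ | Simulated |
|---|---|---|---|
| 1 | 7.86 | 16.6 | 10.96 (0.25) |
| 2 | 1.00 | 4.78 | 3.06 (0.26) |
| 3 | 0.23 | 1.50 | 1.04 (0.19) |
| 4 | 0.069 | 0.55 | 0.68 (0.16) |
| 5 | 0.025 | 0.24 | 0.21 (0.11) |

With such a small sample the comparison is only indicative. For well separated groups, the simulated values are nevertheless much closer to (3) than to $A$. At $\Delta=5$, forbidding singletons by (C) or (S) divides the asymptotic loss by more than nine.

## 7. Conclusion

Under the regular balanced mixtures considered here, the three ways of forbidding small clusters agree near the principal points and differ in their probability of losing a cluster. Discarding self-consistent solutions needs by far the smallest size when the tails are heavy. With $m$ of order $\log n$, it attains the loss predicted by the influence function under a finite variance alone.

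The results concern exact optimizers, two clusters and the quadratic penalty. For bounded $m\ge2$, only the order of $q_n$ has been determined for (C) and (S), not its constant.

## Appendix

**Proof of Proposition 1.** Let $h(c)=\{f(c-\mu)+f(c+\mu)\}/2$. We first show that $h^{-2/3}$ is strictly convex as a function of $s=c^2$. By rescaling, assume that $f$ is standard normal, or that $f(x)\propto(1+x^2)^{-a}$ with $a=(\nu+1)/2>3/2$.

In the normal case $h\propto e^{-s/2}\cosh(\mu\sqrt s)$, and the claim follows from the strict concavity of $\log\cosh\sqrt s$.

In the Student case, put $y=1+\mu^2+s$ and $r=4\mu^2s/y$. Then $0\le r<y$ and $h^{-1/a}\propto y\,\psi(r/y)$, where

$$\psi(x^2)=\{(1-x)^{-a}+(1+x)^{-a}\}^{-1/a}.$$

With $x=\tanh t$, differentiation gives

$$-\psi'(x^2)=2^{-1-1/a}\Big(1+\frac{\tanh at}{\tanh t}\Big)\frac{\cosh t}{(\cosh at)^{1/a}} .$$

Since $a>1$, the last two factors decrease in $t>0$. Thus $\psi$ is convex and strictly decreasing, so $y\psi(r/y)$ is jointly convex in $(y,r)$ and strictly decreasing in $r$. As $y$ is affine and $r$ is strictly concave in $s$, the function $h^{-1/a}$ is strictly convex in $s$. So is its power $h^{-2/3}$.

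We conclude by a sign-change argument in the manner of Karlin and Novikoff (1963). Let $D(c)=\sqrt{\tau^2+c^2}-\phi(e_1,c)$. Then $D(0)=D'(0)=D(\infty)=0$ and

$$D''(c)=\tau^2(\tau^2+c^2)^{-3/2}-2h(c),\qquad\int_0^\infty D''(c)\,dc=\int_0^\infty cD''(c)\,dc=0.$$

The sign of $D''$ is that of $(2h)^{-2/3}-\tau^{-4/3}(\tau^2+s)$, which is strictly convex in $s$. The two vanishing integrals force at least two sign changes on $(0,\infty)$. The signs are therefore $+,-,+$, and $D''(0)=1/\tau-2f(\mu)>0$. The boundary values show that $D>0$ on the two convex pieces (except at $0$), and hence on the concave piece between them. This is (R). ∎

**Proof of Proposition 2.**

*Step 1: gains.* The *gain* of a pair of centers, or of a split, is $\mathbb E_n\|X-\bar X\|^2$ minus its sum of squares divided by $n$. The squared distance to the nearest center is

$$\ell_\theta(x)=\|x-z\|^2+\|w\|^2-2|w\cdot(x-z)|.$$

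With $\phi_n=\mathbb E_n|u\cdot X-c|$, the gain of $\theta$ is thus

$$G_n(\theta)=\phi_n^2-(v-\phi_n)^2-\|z-\bar X\|^2.\tag{4}$$

Among the pairs with a given boundary $(u,c)$, the largest gain is

$$\phi_n^2-(c-u\cdot\bar X)^2=4s\,(s+c-u\cdot\bar X),\qquad s=\mathbb E_n(u\cdot X-c)_+ .\tag{5}$$

The admissible boundaries form a compact set, so (C) almost surely has a solution for large $n$. A split with means $z\pm w$, one group $S$ of which has size $j$, has gain

$$\frac{\|\sum_{i\in S}(X_i-\bar X)\|^2}{j(n-j)}=\frac{4v^2j(n-j)}{n^2}\le G_n(z,w).\tag{6}$$

*Step 2: the population problem.* Let $G=\phi^2-(v-\phi)^2-\|z\|^2$ and $b(y)=\mathbb E|e_1\cdot Z-y|$. Then

$$\phi(u,c)=\tfrac12\{b(\mu u_1-c)+b(\mu u_1+c)\},\qquad \mathrm{ER}(\theta)=\tfrac12-\tfrac14\,|b'(\mu u_1-c)+b'(\mu u_1+c)|.$$

The function $b$ is even, convex and strictly increasing on $[0,\infty)$. Hence $\phi(u,c)\le\phi(e_1,c)$, and $\phi(u,0)<\tau$ unless $u=\pm e_1$. By (R), $G\le\tau^2$ with equality only at $\theta_0$. Using $b(\mu)=\tau$, $b'(\mu)=\beta$ and $b''=2f$, one finds, up to $o(\|\theta-\theta_0\|^2)$,

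$$\tau^2-G(\theta)=(1-2\tau f(\mu))z_1^2+\|z_2\|^2+(w_1-\tau)^2+\frac{\mu\beta}{\tau}\|w_2\|^2,\tag{7}$$

$$\mathrm{ER}(\theta)-\mathrm{ER}^{\rm BR}=-\frac{f'(\mu)}2z_1^2+\frac{\mu f(\mu)}{2\tau^2}\|w_2\|^2.\tag{8}$$

Choose $\epsilon_0>0$ such that the sets $B_\pm=\{x:\pm x_1>\epsilon_0(1+\|x\|)\}$ have positive probability. The ball $U$ is taken so small that, for some $\lambda>0$ and all $\theta\in U$, one has $\tau^2-G(\theta)\ge\lambda\|\theta-\theta_0\|^2$ and the boundary of $\theta$ strictly separates $B_+$ from $B_-$.

*Step 3: the local solution.* Let $\hat\theta_n$ maximize $G_n$ over $U$, with $\hat\theta_n=T_n$ whenever $T_n$ is such a maximizer. With $\varsigma=\operatorname{sign}(w\cdot(x-z))$, the gradient of the loss is

$$\dot\ell_\theta(x)=-2\big(x-z-\varsigma w,\ \varsigma(x-z)-w\big).$$

Integrating it from $\theta_0$ to $\hat\theta_n$ and using $G_n(\hat\theta_n)\ge G_n(\theta_0)$ gives

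$$\lambda\sqrt n\,\|\hat\theta_n-\theta_0\|\le Y_n:=\sqrt n\,\sup_{\theta\in U}\|(\mathbb E_n-\mathbb E)\dot\ell_\theta\|.$$

The coordinates of $\dot\ell_\theta$ are linear combinations, with bounded coefficients, of finitely many functions $g1_B$. Here $g$ is $1$ or a coordinate, and $B$ is a half-space or $\mathbb R^p$. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives, for $k\ge2$ and any $g$,

$$\Big\|\sqrt n\,\sup_B|(\mathbb E_n-\mathbb E)g1_B|\Big\|_{L^k}\le C_{k,p}\,\|g(X)\|_{L^k}.$$

Apply it with $k=4$ to $g1_{\{|g|\le t\}}$ and with $k=2$ to $g1_{\{|g|>t\}}$, and let $t$ be large. This shows that $Y_n^2$ is uniformly integrable.

In particular, $\hat\theta_n$ is consistent. The loss is Lipschitz on $U$ with a square integrable constant and is almost surely differentiable at $\theta_0$, and (7) is nondegenerate. By Theorem 5.23 of van der Vaart (1998), as in Pollard (1982), $\hat\theta_n$ is asymptotically linear. Its components $z_1$ and $w_2$ have influence functions

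$$\frac{x_1-\tau\operatorname{sign}x_1}{1-2\tau f(\mu)}\qquad\text{and}\qquad\frac{\tau}{\mu\beta}\,(\operatorname{sign}x_1)\,x_2 .$$

By (8), $\xi_n=n\{\mathrm{ER}(\hat\theta_n)-\mathrm{ER}^{\rm BR}\}$ converges in distribution to a variable with mean $A$. Since $0\le\xi_n\le CY_n^2$, it is uniformly integrable and $\mathbb E\xi_n\to A$.

*Step 4: a dichotomy.* Let $M_0=\mathbb E\|X\|+1$, $K>\sup_U\|z\|$ and $\epsilon\in(0,1)$. Let $\mathcal E_n$ be the event that $B_+$ and $B_-$ each contain at least $m$ observations and that

$$\|\bar X\|\le\epsilon,\qquad\mathbb E_n\|X\|\le M_0,\qquad\sup_{u,\,|c|\le K}|\phi_n-\phi|\le\epsilon .$$

The function $|u\cdot x-c|$ is Lipschitz in $(u,c)$ with constant $1+\|x\|$, and $m=o(n)$. So $\mathcal E_n$ holds when finitely many averages, of variables bounded by $C(1+\|X\|)$, are close to their means. For a centered variable $\zeta$ with finite variance and fixed $t>0$ and $k\ge1$, the Fuk–Nagaev inequality (Nagaev, 1979) gives

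$$\mathbb P(|\mathbb E_n\zeta|>t)\le n\,\mathbb P(|\zeta|>tn/k)+O(n^{-k}).$$

Consequently,

$$\mathbb P(\mathcal E_n^c)=o(1/n),\qquad\text{and}\qquad\mathbb P(\mathcal E_n^c)=O(n^{1-\nu})\ \text{ under (H)}.\tag{9}$$

Given $K$ and $\eta\in(0,1/4)$, we claim that for $\epsilon$ small enough each procedure has the following properties on $\mathcal E_n$.

1. It selects a pair or a split whose gain is at least $(1-\eta)\tau^2$.
2. If $T_n\in U$, then $T_n=\hat\theta_n$ and no admissible candidate has a gain above $(1+\eta)\tau^2$.
3. If $T_n\notin U$, then the boundary of $T_n$ satisfies $|c|>K$.

Indeed, by (4), the pairs with $|c|\le K$ and $G_n\ge0$ lie, together with $U$, in a fixed compact set of triples $(z,v,u)$ with $v\ge0$ and $|c|\le K$. On this set $|G_n-G|\le C\epsilon$, and $G$ is bounded away from $\tau^2$ outside the interior of $U$. For small $\epsilon$, every $\theta$ with $|c|\le K$ and $G_n(\theta)\ge G_n(\theta_0)$ is therefore interior to $U$, and $|G_n(\hat\theta_n)-\tau^2|\le\eta\tau^2$.

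In particular $\hat\theta_n$ is interior to $U$. Assign each observation to the nearest center of $\hat\theta_n$, with all ties going to the same side. Both groups have at least $m$ observations. The centers are the group means, since otherwise a small move towards the means would increase $G_n$. Thus $\hat\theta_n$, or its split, is admissible for all three procedures. With (6),

$$G_n(T_n)\ge\text{selected gain}\ge G_n(\hat\theta_n),$$

and properties 1–3 follow. From now on, $\epsilon$ is always chosen in this way after $\eta$ and $K$.

*Step 5: conclusion.* Let $N_n=\mathcal E_n\cap\{T_n\in U\}$. By uniform integrability and (9),

$$\mathbb E[\xi_n;N_n^c]\le\sqrt n\,\mathbb P(N_n^c)+\mathbb E[\xi_n;\xi_n>\sqrt n]\le\sqrt n\,q_n+o(1).$$

Hence $N_n$ contributes $(A+o(1))/n+o(q_n)$ to the expected excess error rate. The event $\mathcal E_n^c$ contributes $o(1/n)$. The remaining event has probability $q_n+o(1/n)$, and on it property 3 gives

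$$0\le\tfrac12-\mathrm{ER}_n\le\mathbb P(e_1\cdot Z>K-\mu).$$

Since $K$ is arbitrarily large, the result follows. ∎

**Proof of Proposition 3.** Let $\bar F(x)=\mathbb P(\|X\|\ge x)$, and let $R_1\ge\dots\ge R_n$ be the ordered norms of the observations. The union bound gives

$$\mathbb P(R_j\ge x)\le\{e\,n\bar F(x)/j\}^j.\tag{10}$$

*Step 1: four bounds which only use (O) and (R).* The first three exhibit an admissible candidate with gain above $(1+\eta)\tau^2$ on $\mathcal E_n$, and then use property 2. All hold for large $n$.

For (P), let $u$ be the direction of the observation with the largest norm. The projections on $u$ are almost surely distinct, so the $m$ largest define an admissible split. The centered projections sum to zero and the largest is at least $R_1-1$. The $m$ largest therefore sum to at least $(R_1-1)(n-m)/(n-1)$. By (6),

$$q_n\ge\mathbb P\big(R_1\ge(1+\eta)\tau\sqrt{nm}\big)-\mathbb P(\mathcal E_n^c).\tag{11}$$

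For (C), let $c_n$ satisfy

$$c_n\to\infty,\qquad c_n^2=o(n),\qquad(n-1)\inf_u\mathbb P(u\cdot X\ge c_n)\ge(1+\eta)m,\tag{12}$$

and put $x_n=(1+2\eta)\tau^2n/(4c_n)$. Consider the event that $X_i$ is the only observation with norm at least $x_n$, and that at least $m-1$ others satisfy $u\cdot X_j\ge c_n$, where $u=X_i/\|X_i\|$. On $\mathcal E_n$ at most $M_0n/c_n$ observations lie in this half-space, so the boundary $(u,c_n)$ is admissible. By (5) it yields a gain of at least

$$4(x_n-c_n)(c_n-1)/n>(1+\eta)\tau^2.$$

These $n$ events are disjoint, and $n\bar F(x_n)\to0$. A binomial variable with mean at least $(1+\eta)m$ reaches $m$ with probability at least $1/2$, and with probability tending to $1$ if $m\to\infty$. Therefore

$$q_n\ge(\tfrac12+o(1))\,n\bar F(x_n)-\mathbb P(\mathcal E_n^c),\tag{13}$$

and $1/2$ can be replaced by $1$ if $m\to\infty$.

For (S), let $y\ge2\tau\sqrt{n/m}$, and let $D_0$ and $D_1$ be the balls of radius $y/10$ centered at $0$ and $ye_1$. If $m$ observations fall in $D_1$ and all others in $D_0$, this split is self-consistent. By (6) its gain is at least $0.64\,y^2m(n-m)/n^2>2\tau^2$. Hence

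$$q_n\ge\binom nm\mathbb P(X\in D_1)^m\,\mathbb P(X\in D_0)^{n-m}-\mathbb P(\mathcal E_n^c).\tag{14}$$

Conversely, suppose that $\mathcal E_n$ holds and that the output of (S) is outside $U$. Orient $u$ so that $c>K$. By self-consistency, the group with mean $z+w$ lies in $\{u\cdot x\ge c\}$. Its size $j$ thus satisfies $m\le j\le M_0n/K$, and $R_j\ge c$. Property 1 and (6) give $v\ge\frac\tau3\sqrt{n/j}$. Since $\bar X$ is the weighted average of the two means,

$$c=u\cdot\bar X+v(1-2j/n)\ge\tfrac\tau4\sqrt{n/j}$$

for $K$ large. By (10),

$$q_n\le\sum_{m\le j\le M_0n/K}\Big\{e\,\frac nj\,\bar F\Big(\frac\tau4\sqrt{\frac nj}\Big)\Big\}^j+\mathbb P(\mathcal E_n^c).\tag{15}$$

*Step 2: consequences of (H).* One has $\bar F(x)\sim\kappa x^{-\nu}$, and $\bar F(x)\le Cx^{-\nu}$ for all $x>0$. Since $Z$ is spherical and $X-Z$ is bounded, $\mathbb P(u\cdot X\ge x)\sim\kappa_1x^{-\nu}$ uniformly in $u$. More generally, $x^\nu\mathbb P(X\in xD)\to\Lambda(D)$ for every $D$ bounded away from $0$ with $\Lambda(\partial D)=0$. Here $\Lambda$ is the rotation invariant measure with $\Lambda(\|y\|>t)=\kappa t^{-\nu}$.

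Fix $a\in(2,\nu)$ and put $d=\nu/a-1>0$. For $M$ large, (10) gives $\mathbb P(R_j>M(n/j)^{1/a})\le2^{-j}(j/n)^{dj}$. Fix an integer $r$ with $dr\ge\nu-1$. Summing over $j>r$ shows that, with probability $1-O(n^{1-\nu})$,

$$R_j\le M(n/j)^{1/a}\qquad\text{for all }j>r.\tag{16}$$

As $m=o(n)$, terms of order $n^{1-\nu}$ are negligible in parts (a) and (b).

*Step 3: part (a).* Let $\rho_n=\kappa n(\tau^2nm)^{-\nu/2}$, which tends to $0$. By (11), $\liminf q_n/\rho_n\ge(1+\eta)^{-\nu}$.

Suppose now that $\mathcal E_n$ and (16) hold and that $T_n\notin U$. As $\|z\|\ge|c|>K$, one group $S$ has a mean of norm above $K$. Its size satisfies $m\le j\le M_0n/K$. By property 1, (6) and (16),

$$\tau\sqrt{(1-\eta)j(n-j)}\le\Big\|\sum_{i\in S}(X_i-\bar X)\Big\|\le R_1+\dots+R_r+Cj(n/j)^{1/a}.$$

The last term is at most $CK^{1/a-1/2}\sqrt{nj}$. For $K$ large, it follows that $R_1+\dots+R_r\ge(1-\eta)\tau\sqrt{nm}$. Thus either $R_1\ge(1-2\eta)\tau\sqrt{nm}$ or $R_2\ge\eta\tau\sqrt{nm}/r$. The second event has probability $O(\rho_n^2)$ by (10). Hence $\limsup q_n/\rho_n\le(1-2\eta)^{-\nu}$, and we let $\eta\to0$.

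*Step 4: upper bounds in part (b).* Let $L_j$ be the largest $c\ge0$ such that some half-space $\{u\cdot x\ge c\}$ contains $j$ observations, or $0$ if there is none. Then $L_j\le R_j$. Suppose that $\mathcal E_n$ and (16) hold and that $T_n\notin U$. Orient $u$ so that $K<c\le L_m$.

In (5), $s+c-u\cdot\bar X\le c+M_0+1$. Moreover $4c(y-c)_+\le y^21_{\{y>K\}}$, and (16) implies $\sum_{j>r}R_j^21_{\{R_j>K\}}\le CnK^{2-a}$. Property 1 thus gives

$$(1-\eta)\tau^2\le\Big(1+\frac{M_0+1}K\Big)\Big\{\frac{4L_m}n(R_1+\dots+R_r)+CK^{2-a}\Big\}.$$

For $K$ large, this implies

$$4L_m(R_1+\dots+R_r)\ge(1-2\eta)\tau^2n.\tag{17}$$

Let $L'$ be $L_{m-1}$ computed without $X_1$. It is independent of $X_1$ and $L_m\le L'\le R_{m-1}$. For fixed $y>0$, the union bound gives

$$\mathbb P(L_mR_1\ge yn)\le n\,\mathbb E\,\bar F(yn/L').\tag{18}$$

By (10), $\mathbb P(jR_j^\nu/n>t)\le(C/t)^j$. So $jR_j^\nu/n$ is bounded in $L^1$ uniformly in $j\ge2$, and in $L^2$ uniformly in $j\ge3$. For $m\ge3$, (18) is therefore $O(n^{2-\nu}/m)$. For $m=2$, it is at most

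$$Cn^{1-\nu}\,\mathbb E\min(n^\nu,R_1^\nu)=O(n^{2-\nu}\log n).$$

Bounding the sum in (17) by $rR_1$ proves both upper bounds on the order of $q_n$.

Now let $m\to\infty$. Take a finite $\delta$-net $(u_l)$ of the unit sphere. Every half-space $\{u\cdot x\ge c\}$ is contained in one of the sets $\{u_l\cdot x+\delta\|x\|\ge c\}$, whose probabilities are equivalent to $\kappa\,\mathbb E(\omega_1+\delta)_+^\nu\,c^{-\nu}$. Chebyshev's inequality for these finitely many binomial counts, with $\delta$ arbitrarily small, gives $m(L')^\nu/n\le\kappa_1+o_P(1)$. The variables $mn^{\nu-1}\bar F(yn/L')$ are then at most $\kappa\kappa_1y^{-\nu}+o_P(1)$, and they are bounded in $L^2$. Hence (18) is at most

$$(\kappa\kappa_1y^{-\nu}+o(1))\,n^{2-\nu}/m.$$

Removing two observations instead of one gives similarly

$$\mathbb P(L_mR_2\ge yn)\le Cn^{2-2\nu}\,\mathbb ER_{m-2}^{2\nu}=O\big((n^{2-\nu}/m)^2\big).$$

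By (17), either $4L_mR_1\ge(1-3\eta)\tau^2n$ or $4rL_mR_2\ge\eta\tau^2n$. Letting $\eta\to0$ gives the stated constant as an upper bound.

*Step 5: lower bounds in part (b).* The sequence $c_n=\{\kappa_1n/((1+2\eta)m)\}^{1/\nu}$ satisfies (12). Then (13) gives the order $n^{2-\nu}/m$. If $m\to\infty$, it also gives the stated constant as $\eta\to0$.

For $m=2$ and $i\ne j$, let $E_{ij}$ be the event that all observations other than $X_i,X_j$ have norm below $n^{1/\nu}$ and that, for some power of two $c\in[n^{1/\nu},n^{1/a}]$,

$$\|X_i\|\ge\tau^2n/c\qquad\text{and}\qquad c\le X_j\cdot X_i/\|X_i\|<2c .$$

The number of values of $c$ is of order $\log n$. They give disjoint events, each with probability of order $n^{-\nu}$. A sample belongs to at most two of the $E_{ij}$, so their union has probability of order $n^{2-\nu}\log n$. On $E_{ij}\cap\mathcal E_n$, the boundary $(X_i/\|X_i\|,c)$ is admissible, and (5) is at least $(4-o(1))\tau^2$. Property 2 gives $T_n\notin U$.

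*Step 6: part (c).* For $K$ large, the expression in braces in (15) is at most $\min\{1/2,\,C(j/n)^{\nu/2-1}\}$. If $m$ is constant and $m_n\ge m$, the sum is at most

$$\sum_{j\ge m}2^{m-j}\{C(j/n)^{\nu/2-1}\}^m=O(n^{m(1-\nu/2)}).$$

Together with (9), this is the upper bound.

For $m_n=m$, (14) with $y=2\tau\sqrt{n/m}$ gives $n^{m(1-\nu/2)}\le C(q_n+n^{1-\nu})$. It remains to show that $n^{1-\nu}\le Cq_n$. Fix $t>1$. With probability of order $n^{1-\nu}$, one observation has norm at least $tn$, while each of the others and their sum have norm at most $n$. Then $\|\bar X\|\ge t-1$. As $\bar X$ lies between the two means of any split, $T_n\notin U$ if $t$ is large enough. ∎

**Proof of Proposition 4.** A finite variance implies $x^2\bar F(x)\to0$. Given $\delta\in(0,1/2)$, the expression in braces in (15) is therefore at most $\delta$ for $K$ large. For (S), this gives $q_n\le2\delta^m+o(1/n)$. If $\liminf m_n/\log n>0$, a small $\delta$ yields $nq_n\to0$, and (1) follows from Proposition 2.

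For the negative statements, fix $\mu$ and let $Z_0$ be Student with three degrees of freedom and identity covariance. The subscript $0$ refers to the corresponding model. Let $Z=\Sigma Z_0$, where $\Sigma$ is independent of $Z_0$ and

$$\mathbb P(\Sigma=\sigma_l)=\delta\,2^{-l}\sigma_l^{-2}\quad(l\ge1),\qquad\Sigma=1\text{ otherwise}.$$

The scales $1<\sigma_1<\sigma_2<\cdots$ will be chosen later. This model satisfies (O), with variance at most $1+\delta$.

We check (R) for small $\delta$, uniformly in the scales. As $\delta\to0$, the function $\phi(e_1,\cdot)$ and its first two derivatives converge uniformly to those of the Student model. These functions are even, so Proposition 1 gives $2\tau f(\mu)<1$, and the inequality in (R) on any fixed interval $0<|c|\le K$. For $c\ge K$ with $K$ large, put $s=\mathbb E(e_1\cdot X-c)_+\le c$. Then

$$\phi(e_1,c)^2-c^2=4s(s+c)\le2\,\mathbb E[(e_1\cdot X)^2;\,e_1\cdot X>K].$$

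The right-hand side exceeds its Student value by at most $C\delta$, so it is below $\tau_0^2/2$ for $K$ large and $\delta$ small. We can thus fix $\delta$ such that (R) holds and $\tau\le2\tau_0$, whatever the scales.

Since $Z_0$ has a positive density, every nonempty open set $D$ satisfies

$$\mathbb P(X\in\sigma_lD)\ge\gamma\,2^{-l}\sigma_l^{-2}.\tag{19}$$

Here and below, $\gamma$ denotes positive constants which do not depend on $l$ or on the scales. Take $\eta=1/5$, and let $n=n_l$ run through a rapidly increasing sequence, with $m=m_{n_l}$.

For (P), choose $\sigma_l=\sqrt{nm}$. By (9), (11) and (19), $nq_n\ge\gamma2^{-l}n/m-o(1)$.

For (C), let $c_n$ be a small constant multiple of $(n/m)^{1/3}$. The component $\Sigma=1$ alone ensures (12). Choose $\sigma_l=n/c_n$. By (13) and (19), $nq_n\ge\gamma2^{-l}(n/m)^{2/3}-o(1)$.

For (S), assume $\liminf m_n/\log n=0$. Choose $\sigma_l=\sqrt{n/m}$ and $y=4\tau_0\sigma_l$ in (14). Chebyshev's inequality gives $\mathbb P(X\in D_0)\ge1-Cm/n$. With (19) and $\binom nm\ge(n/m)^m$, this yields $nq_n\ge n(\gamma2^{-l})^m-o(1)$.

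In each case, the $n_l$ can be chosen so that the scales increase and the lower bound tends to infinity. Proposition 2 completes the proof. ∎

## References

Blanchard, M., Jaffe, A.Q., Zhivotovskiy, N., 2025. Consistency and inconsistency in k-means clustering. arXiv:2507.06226.

Croux, C., Filzmoser, P., Joossens, K., 2008. Classification efficiencies for robust linear discriminant analysis. Statist. Sinica 18, 581–599.

Dinh, V., Ho, L.S.T., Nguyen, D., Nguyen, B.T., 2016. Fast learning rates with heavy-tailed losses. arXiv:1609.09481.

Efron, B., 1975. The efficiency of logistic regression compared to normal discriminant analysis. J. Amer. Statist. Assoc. 70, 892–898.

García-Escudero, L.Á., Gordaliza, A., 1999. Robustness properties of k means and trimmed k means. J. Amer. Statist. Assoc. 94, 956–969.

Karlin, S., Novikoff, A., 1963. Generalized convex inequalities. Pacific J. Math. 13, 1251–1279.

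Klochkov, Y., Kroshnin, A., Zhivotovskiy, N., 2021. Robust k-means clustering for distributions with two moments. Ann. Statist. 49, 2206–2230.

Levrard, C., 2013. Fast rates for empirical vector quantization. Electron. J. Stat. 7, 1716–1746.

McLachlan, G., Peel, D., 2000. Finite Mixture Models. Wiley, New York.

Nagaev, S.V., 1979. Large deviations of sums of independent random variables. Ann. Probab. 7, 745–789.

Pollard, D., 1982. A central limit theorem for k-means clustering. Ann. Probab. 10, 919–926.

Ruwet, C., Haesbroeck, G., 2013. Classification performance resulting from a 2-means. J. Statist. Plann. Inference 143, 408–418.

Tarpey, T., Li, L., Flury, B.D., 1995. Principal points and self-consistent points of elliptical distributions. Ann. Statist. 23, 103–112.

van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press, Cambridge.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

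Yamamoto, W., Shinozaki, N., 2000a. On uniqueness of two principal points for univariate location mixtures. Statist. Probab. Lett. 46, 33–42.

Yamamoto, W., Shinozaki, N., 2000b. Two principal points for multivariate location mixtures of spherically symmetric distributions. J. Japan Statist. Soc. 30, 53–63.
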